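# Minimising the Maximum Laplacian Eigenvalue is PosSLP-Hard One Edge Beyond Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg, Rocha and Schwerdtfeger showed that edge weights of total 1 minimising the largest Laplacian eigenvalue of a bipartite graph can be found in strongly polynomial time. We prove that for a bipartite graph with one additional edge it is PosSLP-hard even to come within $\ell_1$-distance $1-\eta$ of optimal weights, for any fixed $0<\eta<1$. Unconditionally, the smallest gap between distinct optimal values of such graphs on at most $n$ vertices is $2^{-2^{\Theta(n)}}$, and weights that are optimal up to an error of this order can be at distance $2-\eta$ from all optimal weights.

**Keywords:** bipartite graph, weighted Laplacian matrix, graph embedding, PosSLP

**MSC 2010:** 05C50, 05C85, 68Q17, 90C22

## 1 Introduction

Let $G=(N,E)$ be a simple graph with $n$ vertices and at least one edge. Weights $w\in\mathbb R_+^E$ determine the Laplacian $L_w=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T$. We call $w$ a *weighting* if its entries sum to 1. Fiedler [6] considered the problem

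$$\lambda^*(G)=\min\{\lambda_{\max}(L_w)\colon w\text{ is a weighting of }G\}.\tag{1.1}$$

Its optimal solutions are the normalised optimal solutions of

$$\text{maximise }\sum_{ij\in E}w_{ij}\quad\text{s.t. } I-L_w\succeq0,\ w\ge0,\tag{1.2}$$

and the dual of this program is

$$\text{minimise }\sum_{i\in N}\|v_i\|^2\quad\text{s.t. }\|v_i-v_j\|\ge1\ (ij\in E),\quad v_i\in\mathbb R^n.\tag{1.3}$$

Both programs attain the value $\varphi(G)=1/\lambda^*(G)$, see [7].

Helmberg, Rocha and Schwerdtfeger [8] solve all three problems for bipartite graphs by a strongly polynomial combinatorial algorithm. We ask how far bipartiteness can be relaxed. Call $G$ *almost bipartite* if $G-e$ is bipartite for some edge $e$. The optimum may then be irrational, as $\lambda^*(C_5)=(5+\sqrt5)/10$ shows. One might still hope to compute it as an algebraic number, or at least to find roughly where the optimal weights lie. After all, the ellipsoid method approximates the value $\lambda^*(G)$ of any graph to polynomially many digits in polynomial time.

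The obstacle is PosSLP, the problem of deciding whether an integer, given by a program of additions, subtractions and multiplications starting from 1, is positive. Allender et al. [1] proved that polynomial time with a PosSLP oracle equals, on binary inputs, constant-free polynomial time with exact real arithmetic at unit cost. In particular, comparing sums of square roots reduces to PosSLP. It is not known to lie in NP, and Bürgisser and Jindal [3] give conditional evidence that it is NP-hard.

The closest earlier lower bound is that of Tarasov and Vyalyi [11], who reduce this problem to exact semidefinite feasibility. Doubly exponentially small discrepancies in general semidefinite programs are also known, cf. [10]. These constructions choose the constraint matrices freely. In (1.3) the only input is an unweighted graph, and we know of no earlier hardness result for (1.1) on any graph class. PosSLP-hardness of getting near an exact solution goes back to Etessami and Yannakakis [5], who proved it for Nash equilibria.

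In our construction the extra edge bends the one-dimensional embedding of [8] slightly into the plane. The two colour classes then behave like points and lines (Section 2), which permits a perturbed form of von Staudt's classical ruler arithmetic (Section 3). We control the perturbation by computing with very small numbers, an idea used by Miltzow and Schmiermann [9] for curved constraints. Section 4 turns such a computation into an optimal embedding and lets its sign decide where nearly all the weight goes. This gives the following results.

**Theorem 1.1.** *Fix $0<\eta<1$. The following tasks are PosSLP-hard for almost bipartite graphs $G$, even if an edge $e$ is given for which $G-e$ is bipartite, connected and has a perfect matching.*

1. *Compute a rational vector within $\ell_1$-distance $1-\eta$ of some optimal weighting.*
2. *Decide for a given spanning subgraph $G'$ whether $\lambda^*(G')>\lambda^*(G)$.*

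**Theorem 1.2.** *For every $0<\eta<1$ there is $c>0$ such that, for all large $n$, there are almost bipartite graphs $G'\subseteq G$ on the same set of at most $n$ vertices with the following properties.*

1. *$0<\lambda^*(G')-\lambda^*(G)\le2^{-2^{cn}}$.*
2. *Some weighting $w$ of $G$ with $\lambda_{\max}(L_w)\le\lambda^*(G)+2^{-2^{cn}}$ has $\ell_1$-distance at least $2-\eta$ from every optimal weighting.*
3. *One of $\lambda^*(G),\lambda^*(G')$ is not a root of any non-zero integer polynomial of degree and coefficient length at most $2^{cn}$.*

*The bounds in 1 and 3 are best possible up to the value of $c$.*

## 2 Properties of optimal embeddings of almost bipartite graphs

**Notation:** The vertices of $G-e$ are properly coloured white and black. We put $\sigma_i=-1$ for white and $\sigma_i=1$ for black vertices, and write $e=a'b'$. The length of an integer is its number of bits.

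We begin with the bounds that make Theorem 1.2 sharp. They use two standard facts.

* A subset of $\mathbb R$ defined by an existential formula in $k$ quantified variables, with quadratic integer polynomials of bounded coefficients, has a quantifier-free description by integer polynomials of degree and coefficient length $2^{O(k)}$ [2, Theorem 14.16].
* Two distinct numbers, each a root of a non-zero integer polynomial of degree and coefficient length at most $k$, differ by at least $2^{-O(k^2)}$ (root separation, [2, Chapter 10]).

**Proposition 2.1.** *If $G$ is almost bipartite with at most $n$ vertices, then $\lambda^*(G)$ is a root of a non-zero integer polynomial of degree and coefficient length $2^{O(n)}$. Two distinct such values differ by at least $2^{-2^{O(n)}}$.*

*Proof.* We fold as in [8, Prop. 2.1]. Rotate an optimal embedding so that $v_{a'}$ lies on the first axis, write $v_i=(x_i,v_i^\perp)$, and replace $v_i$ by $(x_i,\sigma_i\|v_i^\perp\|)$. This preserves all norms and the length of $e$, and shortens no other edge. Thus (1.3) has a two-dimensional optimal solution, and $[\varphi(G),\infty)$ has an existential description in $2n$ variables. Its endpoint is a root of a non-zero polynomial in any quantifier-free description. Reverse this polynomial and apply root separation. □

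**Remark.** For bipartite $G$, deleting edges changes $\lambda^*$ by $0$ or by at least $n^{-6}$. Indeed, let $V,V'$ be the optimal one-dimensional embeddings of $G$ and a spanning subgraph $G'$ from [8, Prop. 2.3]. Their coordinates have denominators at most $n$, and $V'$ is the point of least norm in a polyhedron containing $V$. Hence $\varphi(G)-\varphi(G')\ge\|V-V'\|^2\ge n^{-4}$ unless $V=V'$, while $\varphi(G)\le n/4$.

For a graph $H$ with positive integer *masses* $m_i$, let $H[m]$ arise by replacing each vertex $i$ by $m_i$ copies and each edge by a complete bipartite graph, its *bundle*. The total weight of a bundle is its *load*. The next criterion combines a stress matrix argument, cf. [4], with the Perron–Frobenius sign pattern used in [6].

**Lemma 2.2.** *Let $m_{a'}=1$, and suppose that points $v_i\in\mathbb R^2$ and loads $\omega_{ij}\ge0$ on $H$ satisfy the following conditions.*

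1. *All edges have length at least 1, with equality where $\omega_{ij}>0$.*
2. *Every vertex is in equilibrium:*
$$m_iv_i=\sum_{j\colon ij\in E(H)}\omega_{ij}(v_i-v_j).\tag{2.1}$$
3. *We have $v_{a'}\neq0$, and the line $\mathbb Rv_{a'}$ contains no other $v_i$ and separates the ends of every edge of $H-a'$.*

*Then placing all copies of $i$ at $v_i$ solves (1.3) for $H[m]$, and the weights $\omega_{ij}/(m_im_j)$ solve (1.2). The loads of any optimal solution of (1.2) satisfy (2.1) and vanish on edges longer than 1.*

*Proof.* Let $V$ be the matrix whose columns are the points of the copies, let $w$ be the stated weights, and put $\Omega=I-L_w$. By (2.1), $\Omega V^T=0$. Condition 3 therefore gives $f\in\ker\Omega$ that vanishes exactly at $a'$ and changes sign along every edge avoiding $a'$. If $x_{a'}=0$, then

$$x^T\Omega x=\sum_{ij\not\ni a'}w_{ij}(-f_if_j)\Big(\frac{x_i}{f_i}-\frac{x_j}{f_j}\Big)^2\ge0 .$$

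Some kernel vector of $\Omega$ is non-zero at $a'$, so $\Omega\succeq0$. For every feasible $w'$,

$$\sum\|v_i\|^2-\sum w'_{ij}=\operatorname{tr}\big(V(I-L_{w'})V^T\big)+\sum w'_{ij}(\|v_i-v_j\|^2-1),$$

with sums over $H[m]$. Both terms on the right are non-negative and vanish for $w'=w$, which proves optimality. They then vanish for every optimal $w'$. In particular $(I-L_{w'})V^T=0$, and summing over the copies of $i$ gives (2.1). □

All vertices other than $a',b'$ will lie close to the two points $(\pm\frac12,0)$. Given small parameters $\varepsilon,\rho$, we describe such a vertex by a *position* $(t_i,s_i)$, where

$$v_i=\sigma_ir_i\big(\tfrac12,\varepsilon t_i\big),\qquad r_i=1+\sigma_i\rho+\varepsilon^2s_i .$$

For vertices of opposite colours, $\|v_i-v_j\|^2=1+\varepsilon^2F(i,j)$ with

$$F(i,j)=s_i+s_j+(r_it_i+r_jt_j)^2+\tfrac14\varepsilon^2(s_i+s_j)^2.$$

We call $i,j$ *incident* if $F(i,j)=0$. With sums over the neighbours other than $a',b'$, put

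$$R_i=m_ir_i-\sum_j\omega_{ij}(r_i+r_j),\qquad T_i=\sum_j\omega_{ij}r_j(t_j-t_i).$$

Direct substitution gives

$$m_iv_i-\sum_j\omega_{ij}(v_i-v_j)=\sigma_i\big(\tfrac12R_i,\ \varepsilon(t_iR_i-T_i)\big).\tag{2.2}$$

The functions $F,R_i,T_i$ also make sense in the *flat case* $\varepsilon=\rho=0$, where

$$F(i,j)=(s_i+t_i^2)+(s_j+t_j^2)+2t_it_j.\tag{2.3}$$

Identify a white position with the point $(t_i,s_i+t_i^2)$, and a black position with the line of slope $-2t_j$ and intercept $-(s_j+t_j^2)$. Flat incidence is then ordinary incidence of points and non-vertical lines. We use the words *point* and *line* for white and black positions in general.

**Lemma 2.3.** *Suppose that in the flat case $i$ is incident with $j$ and $k$, and $t_j\ne t_k$. After a sufficiently small change of $\varepsilon,\rho$ and the positions of $j,k$, exactly one position near that of $i$ is incident with both, and it depends analytically on the data. The coefficient matrix of $\omega_{ij},\omega_{ik}$ in $R_i,T_i$ is invertible.*

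*Proof.* In the flat case the Jacobian of $F(i,j),F(i,k)$ with respect to $(s_i,t_i)$ has rows $(1,2(t_i+t_j))$ and $(1,2(t_i+t_k))$. The coefficient matrix has columns $(-2,t_j-t_i)$ and $(-2,t_k-t_i)$. Both are invertible, so the implicit function theorem and continuity apply. □

We denote this position by $j\vee k$ if it is a line and by $j\wedge k$ if it is a point. In a construction, either symbol introduces a new vertex adjacent to its two *parents* $j,k$.

## 3 Circuits

Our constructions start from a fixed finite set of vertices called *anchors*, each with a rational *rest position*. Consider the projective transformation

$$\pi(x,y)=\frac{(x+2y,\ y)}{1+x+3y}.$$

It maps the origin and the points at infinity in directions $(1,0),(0,1),(1,-1)$ to

$$Z=(0,0),\quad X=(1,0),\quad Y=(\tfrac23,\tfrac13),\quad D=(\tfrac12,\tfrac12).$$

Four white anchors rest at these points. Two black anchors $k_0,k_1$ rest at the images of the lines $x=0$ and $x=1$. The anchor $Z$ will never be moved.

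**Definition 3.1.** *A* source *consists of $\ell=Z\vee X$ and its output $\ell\wedge k_0$. A* gate *with white inputs $I_1,I_2,I_3$ consists of the fourteen vertices introduced by*

$$\begin{aligned}
\ell&=Z\vee X,&\ell'&=Z\vee Y,\\
Q_1&=(I_1\vee D)\wedge(I_2\vee Y),&Q_2&=(Q_1\vee X)\wedge k_1,\\
Q_3&=(Q_2\vee Z)\wedge(I_3\vee Y),&Q_4&=(Q_3\vee X)\wedge\ell',\\
Q_5&=(Q_4\vee D)\wedge\ell .
\end{aligned}$$

*Its output is $Q_5$. A* circuit *of size $g$ is a sequence of $g$ sources and gates, followed by the line $L=I\vee D$, where $I$ is the last output. Each input is $Z$ or an earlier output, and no output serves as an input more than five times.*

*At rest*, meaning in the flat case with all anchors at their rest positions, $Q_2$ is the point $(\frac12,0)$ and all other constructed points equal $Z$. The constructed lines are $ZX,ZY,ZD$, and $t_L=-\frac12$. The parents in each step have different $t$, so Lemma 2.3 applies throughout. In the flat case with resting anchors, arbitrary inputs $I_j=\pi(x_j,y_j)$ near $Z$ give, with $d=x_1+y_1-x_2$,

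$$Q_1=\pi(x_2,d),\quad Q_2=\pi(1,d),\quad Q_3=\pi(x_3,dx_3),\quad Q_4=\pi(0,dx_3),\quad Q_5=\pi(dx_3,0).\tag{3.1}$$

Next we balance the circuit. For each constructed vertex $i$, let $\beta=\sum_j(t_j-t_i)$, summed over its neighbours at rest. If $\beta\ne0$, add a *ballast* vertex whose parents are $i$ and an anchor of the colour of $i$. The ballast rests at $t=t_i-\beta$ and the anchor at $t=t_i-2\beta$; incidence determines their $s$-coordinates. Ballast vertices count as circuit vertices, and anchors do not. Now

$$\sum_j(t_j-t_i)=0\quad\text{at rest, for every circuit vertex }i.\tag{3.2}$$

Circuit vertices have bounded degree and finitely many possible rest positions. Hence one finite set of anchors serves all circuits. For use in Section 4 we add a black anchor $k_2$ resting at $(t,s)=(2,-8)$.

The *parameters* are $\varepsilon,\rho$ and the positions of the anchors other than $Z$. All vertices named $\ell$ have the same position. A point near $Z$ incident with $\ell$ is determined by its $t$-coordinate, which we call its *value*.

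**Lemma 3.2.** *For parameters near rest and small input values $x_1,x_2,x_3$, the output value of a gate is*

$$\Gamma(x_1,x_2,x_3)=(x_1-x_2)\,x_3\,U,$$

*where $U$ is analytic in the inputs and parameters and equals 1 at rest.*

*Proof.* We use the uniqueness in Lemma 2.3. If $x_1=x_2$, then $Q_1=I_1$, so $Q_1\vee X=\ell$ and $Q_2\vee Z=\ell$. If $x_3=0$, then $Q_3=Z$. In either case $Q_3$ is incident with $\ell$, whence $Q_3\vee X=\ell$ and $Q_4=Q_5=Z$. The analytic function $\Gamma$ is thus divisible by $(x_1-x_2)x_3$. The quotient is 1 at rest by (3.1), since $\pi(x,0)$ has value $x/(1+x)$. □

Call the parameters *$\delta$-admissible* if they are within $\delta$ of rest and the common value of the sources lies in $(0,\delta]$. We only consider $\delta\le\frac14$ so small that, for inputs in $[-\delta,\delta]$, we have $\frac12\le U\le2$ and $U$ has an absolute Lipschitz constant $C_0\geq 1$ in the maximum norm. Since $|\Gamma|\le4\delta^2\le\delta$, all values stay in $[-\delta,\delta]$. Every circuit vertex is therefore within $O(\delta)$ of rest, uniformly over all circuits.

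**Lemma 3.3.** *There are $\delta>0$ and an integer $\kappa\ge1$ with the following property. Give each vertex of any circuit the mass $2\kappa\deg(i)$, take $\delta$-admissible parameters, and add numbers of absolute value at most 20 to $R_L$ and $T_L$. Then the equations $R_i=T_i=0$ at the circuit vertices have a unique solution $\omega$ on the circuit edges. It depends continuously on the data, and all its entries lie in $[\kappa/2,2\kappa]$.*

*Proof.* Each circuit vertex contributes two equations and two edges to its parents, so the system has a square matrix $\mathcal A$. Let $\mathcal A_0$ be this matrix at rest. Let $\mathcal J$ be the Jacobian at rest of the edge functions $F$ with respect to the positions of the circuit vertices. It is block triangular and invertible. Comparing the entries in the proof of Lemma 2.3 shows $\mathcal A_0=\mathcal B\mathcal J^T$, where $\mathcal B$ is block diagonal with invertible $2\times2$ blocks from a fixed finite list.

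A column of $\mathcal J^{-1}$ is the first-order motion obtained by changing $F$ on one edge and keeping all other incidences. For a parent edge of a ballast vertex or of $L$, at most two vertices move. For any other edge, the motion starts in one source or gate and may enter the at most five gates reading its output. The outputs of these gates do not move to first order, because $dx_3$ in (3.1) has zero differential at rest. Apart from the vertices just listed, only their ballast, $L$ and the ballast of $L$ can move. So each column has boundedly many non-zero entries, all bounded.

It follows that $\|\mathcal A_0^{-1}\|_\infty=O(1)$, independently of the circuit. Bounded degrees give $\|\mathcal A-\mathcal A_0\|_\infty=O(\delta)$, so $\|\mathcal A^{-1}\|_\infty=O(1)$ for small $\delta$. By (3.2), the constant loads $\kappa$ leave residuals $O(\kappa\delta+1)$. Hence $|\omega_{ij}-\kappa|=O(\kappa\delta+1)$, which is at most $\kappa/2$ for small $\delta$ and large $\kappa$. □

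We fix these $\delta,\kappa$ and simply say *admissible*. The *value of a circuit* is that of its last output.

**Lemma 3.4.** *The following circuits exist, with the stated bounds holding for all admissible parameters.*

1. *For each $g\ge1$, a circuit of size $g$ with value $0<x\le2^{-2^{g-1}}$.*
2. *For each PosSLP instance, a circuit of size $O(q^2)$ whose value satisfies $0<|x|\le2^{-2^q}$ and is positive exactly for yes-instances. Here $q$ is any integer exceeding a fixed multiple of the program length, and the construction takes time polynomial in $q$.*

*Proof.* 1: Start with a source of value $d_0$ and form the chain $d_{j+1}=\Gamma(d_j,0,d_j)$. Then $0<2d_{j+1}\le(2d_j)^2$ and $2d_0\le\frac12$, so $0<d_j\le2^{-2^j}$.

2: Replace the integer $z$ of the instance by $2z-1$, express additions by subtractions, and pad the program. We obtain $z_0=1,z_1,\dots,z_q\ne0$, each term after the first being a difference or product of earlier ones. All satisfy $|z_i|\le S:=2^{2^q}$.

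Build $q+1$ chains $d_0,\dots,d_{4q}$, numbered $0,\dots,q$. We construct values $x_{j,i}$ for $0\le i\le j\le q$, starting with $x_{0,0}=d_{3q}$ from chain $q$. Writing $d=d_{3q+j}$, put

$$x_{j+1,i}=\Gamma(x_{j,i},0,d)\quad(i\le j),\qquad
x_{j+1,j+1}=\begin{cases}\Gamma(x_{j,k},x_{j,l},d)&\text{if }z_{j+1}=z_k-z_l,\\ \Gamma(x_{j,k},0,x_{j,l})&\text{if }z_{j+1}=z_kz_l.\end{cases}$$

The gate for $x_{j+1,i}$ takes $d$ from chain $i$, so no output is used more than five times.

Let $\Delta_j=\max_i|x_{j,i}/d_{3q+j}-z_i|$. Then $\Delta_0=0$. Suppose $\Delta_j\le1$. Each quotient at level $j+1$ is a copy, difference or product of quotients at level $j$, multiplied by a ratio of two values of $U$. This ratio differs from 1 by at most $6C_0Sd_{3q}$. Hence

$$\Delta_{j+1}\le3S\Delta_j+24C_0S^3d_{3q}.$$

For large $q$, induction gives $\Delta_j\le24C_0S^3(4S)^j2^{-2^{3q}}\le\frac12$ for all $j\le q$. Thus $x=x_{q,q}$ has the sign of $z_q$, and $|x|\le2Sd_{3q}\le2^{-2^q}$. □

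## 4 Almost bipartite graphs

Problem (1.3) does not let us prescribe the positions of the anchors. We hold them approximately in place by a fixed graph, the *frame*, which the extra edge pulls taut.

Give each anchor its rest position as *target*, except for $k_0$, whose target is the image under $\pi$ of a line $x=\delta'$. Choose the rational number $\delta'>0$ so small that all parameters near these targets and near $\varepsilon=\rho=0$ are admissible.

**Lemma 4.1.** *There is a bipartite graph consisting of internally disjoint paths between two white vertices $a,b$, one through each anchor, with the following properties. It has rational positions for which the anchors are at their targets, adjacent vertices are incident in the flat case, and $t$ increases strictly along each path from $a$ to $b$. No anchor is adjacent to $a$ or $b$.*

*Proof.* With $\bar s=s+2t^2$, flat incidence reads

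$$\bar s_i+\bar s_j=(t_i-t_j)^2.\tag{4.1}$$

Put $t_a=-t^*$, $t_b=t^*$ and $\bar s_a=\bar s_b=0$, with $t^*$ a large integer. Two consecutive steps of $t$-lengths $d,d'$ change $\bar s$ by $(d'+d)(d'-d)$. If the prescribed rational sum $d+d'$ is large, any given rational change is thus achieved by positive rational steps. Join each white anchor to each of $a,b$ by two such steps. For a black anchor, first take one step of length 1 from each of $a,b$. □

This graph is the frame. Choose a positive integer $J_0$ such that $\nu^\circ_{ij}=J_0/|t_i-t_j|$ is an integer on every frame edge. Let $J$ be $J_0$ times the number of paths, and put $\mu_i=2\sum_j\nu^\circ_{ij}$.

Let the vector $u$ consist of the positions of all frame vertices except $Z$, a number $\nu_{ij}$ for each frame edge, and one further number $p$. Define $\Phi_0(u)$ to have the components

$$\begin{aligned}
&\bar s_i+\bar s_j-(t_i-t_j)^2&&\text{for each frame edge }ij,\\
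&\mu_i-2\sum_j\nu_{ij}-8p\,[i=Z]&&\text{for each frame vertex }i,\\
&\sum_j\nu_{ij}(t_j-t_i)-J[i=a]+J[i=b]&&\text{for each frame vertex }i\ne Z.
\end{aligned}\tag{4.2}$$

Brackets denote indicators. There are as many components as variables. The point $u^\circ$ given by Lemma 4.1, $\nu=\nu^\circ$ and $p=0$ is a zero of $\Phi_0$.

**Lemma 4.2.** *The derivative $\Phi_0'(u^\circ)$ is invertible.*

*Proof.* Denote the entries of a kernel vector by dots. Summing the second group of equations with signs $\sigma_i$ gives $\dot p=0$. Hence $\sum_j\dot\nu_{ij}=0$ for all $i$. Multiply the third group by $\dot t_i$ and sum, recalling $\dot t_Z=0$:

$$\sum_{ij}\nu^\circ_{ij}(\dot t_i-\dot t_j)^2=-\sum_{ij}\dot\nu_{ij}(t_i-t_j)(\dot t_i-\dot t_j)=-\frac12\sum_{ij}\dot\nu_{ij}(\dot{\bar s}_i+\dot{\bar s}_j)=0.$$

The middle equality uses the first group. As the frame is connected and $Z$ is fixed, $\dot t=0$ and then $\dot{\bar s}=0$. At an inner path vertex $i\ne Z$ we now have $\sum_j\dot\nu_{ij}=\sum_j\dot\nu_{ij}t_j=0$, so $\dot\nu$ vanishes on both its edges. Every frame edge has such an endpoint. □

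Given a circuit and positive integers $K,M$, we now define $H$. Glue the circuit to the frame along the anchors. Add black vertices $a',b',h_1,h_2$, white vertices $P,y_1,y_2$, and the new edges listed in the following table, which also assigns *nominal loads*.

| Edges | Nominal load |
|---|---|
| frame edge $ij$ | $K\nu^\circ_{ij}$ |
| circuit edges | $\kappa$ |
| $h_1Z$ | $M+K$ |
| $h_1P$ | $K$ |
| $h_2P$ | $M$ |
| $h_jy_j$ and $y_jk_2$, for $j=1,2$ | $j$ |
| $aa'$ and $bb'$ | $1/2$ |
| $h_2Z$, $PL$ and $a'b'$ | $0$ |

Let $m_i$ be twice the sum of the nominal loads at $i$, and put $G=H[m]$. Since $m_{a'}=m_{b'}=1$, deleting the single edge $a'b'$ leaves a connected bipartite graph. This graph has a perfect matching: divide the copies of each vertex among its edges, giving each edge twice its nominal load, and match within bundles.

The four-cycle $Zh_1Ph_2$ is a switch. One of its two perfect matchings will carry nearly all the load.

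**Proposition 4.3.** *Consider a circuit of size $g$ whose value $x$ has a fixed sign and satisfies $0<|x|\le\gamma$ for all admissible parameters. Suppose that*

$$\theta=\max\{g/K,\ K/M,\ M\gamma\}$$

*is below a sufficiently small absolute constant. For either choice of $A\in\{Z,P\}$, with $A'$ the other vertex, there are $v,\omega$ satisfying Lemma 2.2 on $H-h_2A'$ such that the following hold.*

1. *The edges $h_2A$ and $h_1A'$ carry a fraction $1-O(\theta)$ of the total load.*
2. *For this $v$, the loads $\omega$ are the only solution of (2.1) on $H-h_2A'$.*
3. *The number $\|v_{h_2}-v_{A'}\|^2-1$ has absolute value at most $\gamma$. It has the sign of $x$ if $A=Z$, and the opposite sign if $A=P$.*

*Proof.* Let $u$ range over the closed ball of a small radius $\tau$ about $u^\circ$, and let $\xi_j\in[j-\frac1{10},j+\frac1{10}]$ for $j=1,2$. We define all positions and loads as continuous functions of $(u,\xi_1,\xi_2)$, and then meet the remaining equations by a fixed point argument. Implied constants are independent of the circuit and of $K,M,\tau$. We choose $\tau$ small first, and then $\theta$.

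Put

$$\alpha=1-\frac1{\sqrt3},\qquad\varepsilon=\frac{\alpha}{2JK},\qquad\rho=\frac{pK}{M},\qquad\chi=[A=P].$$

Both $\varepsilon$ and $\rho$ are $O(\theta)$.

*Step 1: positions.* The vector $u$ positions the frame. The parameters are admissible and determine the circuit. Let $h_1$ be incident with $Z$ and have $t_{h_1}=\xi_1/M$. Put $P=h_1\wedge L$. Let $h_2$ be incident with $A$ and have $t_{h_2}=t_A+\xi_2/M$. All three positions are taken near $(0,0)$. Finally, put $y_j=h_j\wedge k_2$, near $(t,s)=(1,-1)$.

As an analytic function of $x$, $t_{h_1}$, $\varepsilon,\rho$ and the positions of $X,D$, the coordinate $t_P$ vanishes for $x=0$. It equals $x$ when $t_{h_1}=0$ and these parameters are at rest, because then $h_1=\ell$. Therefore

$$t_P=x\,(1+O(\tau+\theta))=O(\theta/M).\tag{4.3}$$

The incidences now show that the $s$-coordinates of $h_1,P,h_2$ are $O(M^{-2})$.

*Step 2: loads of the switch and the circuit.* The two equations at $y_j$ give both its edges the load $j+O(\tau+\theta)$. Then $R_{h_2}=0$ gives

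$$\omega_{h_2A}=M+Kp+O(1).$$

By Lemma 2.3, the equations at $P$ determine $\omega_{h_1P}$ and $\omega_{PL}$, both $O(M)$. The equation $T_P=0$ reads

$$\omega_{PL}\,r_L(t_P-t_L)=\omega_{h_1P}\,r_{h_1}(\xi_1/M-t_P)+\chi\,\omega_{h_2A}\,r_{h_2}\xi_2/M.\tag{4.4}$$

Since $t_L=-\frac12+O(\tau+\theta)$, we get $\omega_{PL}=O(1)$. Hence $R_P=0$, and then $R_{h_1}=0$, yield

$$\begin{aligned}
\omega_{h_1P}&=(1-\chi)M+K-(1+\chi)Kp+O(\theta K),\\
\omega_{h_1Z}&=\chi M+K+(2+\chi)Kp+O(\theta K).
\end{aligned}$$

These loads are positive because $|p|\le\tau$. Substituting into (4.4) gives

$$\omega_{PL}=2\big((1-\chi)\xi_1+\chi\xi_2\big)+O(\tau+\theta)\in[1,5].$$

The edge $PL$ thus contributes less than 20 in absolute value to $R_L$ and $T_L$. Lemma 3.3 supplies loads in $[\kappa/2,2\kappa]$ that put all circuit vertices in equilibrium. The two switch equations not yet imposed have left sides

$$T_{h_j}=j-\xi_j+O(\tau+\theta)\qquad(j=1,2).\tag{4.5}$$

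*Step 3: the extra edge.* Suppose first that $v_a=v_b=(-\frac12,0)$. The unit length conditions on $aa',a'b',b'b$ and equilibrium at $a',b'$ are solved by

$$v_{a'}=\big(\tfrac{\sqrt3-1}2,-\tfrac12\big),\quad v_{b'}=\big(\tfrac{\sqrt3-1}2,\tfrac12\big),\quad\omega_{aa'}=\omega_{bb'}=\alpha,\quad\omega_{a'b'}=\tfrac{1-\alpha}2 .$$

This solution of seven equations in seven unknowns is non-singular. Indeed, the linearised length conditions allow only a rotation of the unit triangle about $v_a$, with angular speed $\vartheta$, say. Take the inner products of the two linearised equilibrium equations with the respective velocities and add. The variations of the loads drop out, leaving

$$\vartheta^2\big(2-2\alpha-\tfrac{1-\alpha}2\big)=0.$$

So $\vartheta=0$, and the variations of the loads vanish as well.

In our situation $v_a,v_b=(-\frac12,0)+O(\theta)$. The implicit function theorem gives a solution within $O(\theta)$ of the displayed one.

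*Step 4: the frame equations.* Give the frame edges the positive loads $K\nu_{ij}$. Put $f=\omega_{aa'}(v_{a'}-v_a)$. By (2.2), equilibrium at $a$ means

$$R_a-2f_1=0,\qquad T_a-2t_af_1+f_2/\varepsilon=0.$$

Here $f_1=O(1)$ and $f_2/(\varepsilon K)=-J+O(\theta)$. The same holds at $b$ with $+J$. Include these extra terms in $R_a,T_a,R_b,T_b$.

Let $\Phi$ consist of $F$ on the frame edges, $R_i/K$ at the frame vertices, and $T_i/K$ at the frame vertices other than $Z$. We claim that

$$\Phi(u,\xi_1,\xi_2)=\Phi_0(u)+O(\theta).\tag{4.6}$$

The circuit and the vertices $y_j$ add $O(g)=O(\theta K)$ to the masses and loads at the anchors. Replacing $\varepsilon,\rho$ by zero in the frame's own terms changes $\Phi$ by $O(\theta)$. It remains to account for the switch at $Z$. For either choice of $A$, its edges at $Z$ have total load $M+K+3Kp+O(\theta K)$. Its contribution to $R_Z$ is therefore

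$$2(M+K)(1-\rho)-2(M+K+3Kp)+O(\theta K)=-8Kp+O(\theta K),$$

in agreement with (4.2). This proves (4.6).

*Step 5: a fixed point.* Consider the continuous map

$$(u,\xi_1,\xi_2)\longmapsto\big(u-\Phi_0'(u^\circ)^{-1}\Phi,\ \ \xi_1+T_{h_1},\ \ \xi_2+T_{h_2}\big).$$

By Lemma 4.2 and (4.6), its first component is within $O(\tau^2+\theta)$ of $u^\circ$. By (4.5), the other two are within $O(\tau+\theta)$ of 1 and 2. For small $\tau$ and then small $\theta$, it maps its domain into itself. Brouwer's theorem gives a point with $\Phi=0$ and $T_{h_1}=T_{h_2}=0$.

At this point all edges of $H-h_2A'$ have length 1 and all vertices except possibly $Z$ are in equilibrium. The residual of (2.1) at $Z$ is vertical, since $R_Z=0$. For any points and loads,

$$\sum_i\det\Big(v_i,\ m_iv_i-\sum_j\omega_{ij}(v_i-v_j)\Big)=0 .$$

As $v_Z$ is horizontal and non-zero, the residual at $Z$ vanishes too.

White vertices lie near $(-\frac12,0)$, and black vertices other than $a',b'$ lie near $(\frac12,0)$. By Step 3, the line $\mathbb Rv_{a'}$ separates these two groups and has $v_{b'}$ on the black side. Thus all conditions of Lemma 2.2 hold.

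*Step 6: the three assertions.* The total load is $2M+O(K)$, and each of $h_2A,h_1A'$ carries $M+O(K)$. This gives 1.

For 2, process $a',b',y_1,y_2,h_2,P,h_1$, then the circuit vertices in reverse order of construction, and then the inner frame vertices other than $Z$. At each vertex at most two loads are still undetermined, and their edges have independent directions. So (2.1) determines all loads.

For 3, regard $F(A',h_2)$ as an analytic function of the position of $A$ and of $t_{A'},t_{h_1},t_{h_2},\varepsilon,\rho$. The three remaining $s$-coordinates are determined by the incidences $Ah_1,Ah_2,A'h_1$. This function vanishes if $t_{A'}=t_A$ or $t_{h_2}=t_{h_1}$, since the corresponding positions then coincide. Computing its flat value from (2.3), we obtain

$$F(A',h_2)=2(t_{A'}-t_A)(t_{h_2}-t_{h_1})(1+O(\theta)).$$

Here $t_{h_2}-t_{h_1}=(\xi_2-\xi_1+O(\theta))/M>0$. Multiplying by $\varepsilon^2$ and using (4.3) proves 3. □

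**Proof of Theorem 1.1.** Fix an integer $\Lambda$ so large that $\theta\le1/\Lambda$ suffices for Proposition 4.3 and makes the fraction in its first assertion at least $1-\eta/4$. Given a PosSLP instance, take the circuit of Lemma 3.4(2), with $\gamma=2^{-2^q}$, and put $K=\Lambda g$, $M=\Lambda^2g$. Then $\theta\le1/\Lambda$ once $q$ exceeds a constant. The frame and $\kappa,\Lambda$ are fixed, so $G$ has $O(g)$ vertices and is constructed in polynomial time.

Let $E_+$ be the union of the bundles $h_2Z,h_1P$, and $E_-$ that of $h_2P,h_1Z$. For the analysis, take $A=Z$ if $x>0$ and $A=P$ if $x<0$. By Proposition 4.3(3), the edge $h_2A'$ is longer than 1, so Lemma 2.2 applies to all of $H$. By that lemma and Proposition 4.3(2), every optimal solution of (1.2) has loads $\omega$. Hence every optimal weighting satisfies

$$w(E_+)\ge1-\eta/4\ \text{ if }x>0,\qquad w(E_-)\ge1-\eta/4\ \text{ if }x<0.\tag{4.7}$$

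Thus $w(E_+)-w(E_-)$ has the sign of $x$ and absolute value at least $1-\eta/2$. An $\ell_1$-error of $1-\eta$ does not change this sign, which proves 1.

For 2, let $G'=(H-h_2Z)[m]$. Proposition 4.3 with $A=P$ gives an optimal weighting $w'$ of $G'$ with $w'(E_-)\ge1-\eta/4$, whatever the sign of $x$. Extend it by zeros to $G$. If $x<0$, it is optimal for $G$, as just shown. If $x>0$, it is not, by (4.7). So $\lambda^*(G')>\lambda^*(G)$ exactly when $x>0$. □

**Proof of Theorem 1.2.** Construct $G,G',w'$ in the same way from the circuit of Lemma 3.4(1), with $\gamma=2^{-2^{g-1}}$. We can take $g=\Omega(n)$ while keeping at most $n$ vertices. Since $x>0$, we have $\lambda^*(G')>\lambda^*(G)$.

In the optimal embedding of $G'$ given by Proposition 4.3, the deleted edges have squared length at least $1-\gamma$. Scaling makes it feasible for $G$, so $\varphi(G)\le\varphi(G')/(1-\gamma)$. Consequently

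$$0<\lambda^*(G')-\lambda^*(G)\le\gamma\lambda^*(G')\le2\gamma,$$

which proves 1. The weighting $w'$ has value $\lambda^*(G')$, and by (4.7) its distance from every optimal weighting of $G$ is at least $2(1-\eta/2)$. This proves 2. Assertion 3 follows from 1 and root separation after decreasing $c$. Proposition 2.1 gives sharpness. □

## 5 Conclusion

The algorithm of [8] returns optimal weights, an optimal embedding and the optimal value. For the graphs constructed here, the problem on $G-e$ is as easy as it can be: uniform weights on a perfect matching and the embedding in the two points $\pm\frac12$ are optimal. Restoring $e$ has the following effect.

**Corollary 5.1.** *For almost bipartite graphs, no polynomial time algorithm outputs the list of coefficients of the minimal polynomial of $\lambda^*(G)$ in binary. Unless PosSLP is in P, no polynomial time algorithm outputs a vector within $\ell_1$-distance $0.99$ of an optimal weighting.*

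*Proof.* Apply Theorems 1.2(3) and 1.1(1). □

These statements concern bit complexity. They cover strongly polynomial algorithms in the usual sense, which keep all numbers of polynomial length, but they do not exclude polynomially many arithmetic operations on longer numbers. Our graphs have many cycles, and the decision problem in Theorem 1.1 compares two optimal values. The complexity for a tree with one additional edge, and that of comparing $\lambda^*(G)$ with a given rational number for almost bipartite $G$, are not settled here.

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis, *SIAM J. Comput.* **38** (2009), 1987–2006.

[2] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] P. Bürgisser and G. Jindal. On the hardness of PosSLP, arXiv:2307.08008.

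[4] R. Connelly. Rigidity and energy, *Invent. Math.* **66** (1982), 11–33.

[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points, *SIAM J. Comput.* **39** (2010), 2531–2597.

[6] M. Fiedler. A minimax problem for graphs and its relation to generalized doubly stochastic matrices, *Linear and Multilinear Algebra* **27** (1990), 1–23.

[7] F. Göring, C. Helmberg and S. Reiss. Graph realizations associated with minimizing the maximum eigenvalue of the Laplacian, *Math. Program.* **131** (2012), 95–111.

[8] C. Helmberg, I. Rocha and U. Schwerdtfeger. A combinatorial algorithm for minimizing the maximum Laplacian eigenvalue of weighted bipartite graphs, Preprint 2015-12, Fakultät für Mathematik, TU Chemnitz.

[9] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems, arXiv:2106.02397.

[10] L. Porkolab and L. Khachiyan. On the complexity of semidefinite programs, *J. Global Optim.* **10** (1997), 351–365.

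[11] S. P. Tarasov and M. N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation, *Discrete Appl. Math.* **156** (2008), 2070–2078.
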